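\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSF}{\mathcal{S_F}}
\newcommand{\Xh}{\hat{\mathbf{X}}_{\textnormal{half}}}
\newcommand{\Xs}{\hat{\mathbf{X}}_{\textnormal{half}^*}}
\newcommand{\Xr}{\hat{\mathbf{X}}_{\textnormal{RCC2}}}
\newcommand{\Xl}{\hat{\mathbf{X}}_{\textnormal{LS}}}
\newcommand{\MSE}{\textnormal{MSE}}
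\newcommand{\Tr}{\textnormal{Tr}}
\newcommand{\Null}{\textnormal{Null}}
\newcommand{\rank}{\textnormal{rank}}
\newcommand{\nul}{\textnormal{nul}}

\begin{document}
\title{A Short Proof of the Ordering of Inference Attacks in Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reconstruction of a passive party's features from the confidence scores of a vertically federated logistic regression model is revisited. Rassouli, Varasteh and G\"und\"uz proved that three attacks are ordered in mean square error, whatever the distribution of the features: a relaxed Chebyshev center is at least as good as the solution nearest to the center of the unit cube, which is at least as good as that center itself. A simpler proof of this theorem is given. In a suitable orthonormal frame, the first squared error is at most $a_1^2$, and the other two are $a_1^2+\cdots+a_n^2$ and $a_1^2+\cdots+a_d^2$ with $n\leq d$, so that both inequalities are read off together. No optimality condition from convex analysis and no property of convex projections is invoked. The accompanying error formulas and eigenvalue bounds are also obtained by a choice of basis.
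\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), a model is shared by parties that hold different features of the same records. The party that owns the labels, called \textit{active}, receives the confidence scores of the model, and may use them to infer the features of the other, \textit{passive}, party. Attacks of this kind were studied in \cite{Luo,Jiang}.

For logistic regression, Rassouli, Varasteh and G\"und\"uz \cite{RVG} introduced the attacks Half, Half$^*$ and RCC2, the last being a relaxed Chebyshev center in the spirit of \cite{Eldar}. Their main guarantee, \cite[Theorem 1]{RVG}, is that RCC2 never has a larger mean square error than Half$^*$, nor Half$^*$ than Half. It is complemented by \cite[Theorem 2]{RVG}, which evaluates and bounds the errors of Half$^*$ and of the attack in \cite{Luo}.

The proof of the ordering in \cite{RVG} treats its two inequalities by different arguments. It can be shortened with the theory of projections onto convex sets \cite{Deutsch}, or with tools from constrained least squares \cite{CJ,ORS}, and these shorter routes are taken as the benchmark here. The contributions of this paper concern the proofs; the two theorems are due to \cite{RVG}.
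\begin{itemize}
\item The ordering (Theorem \ref{TH1}) is proved for every model and every realization of the features, by writing the three estimates in one coordinate system. What is then left to check is a comparison of points on a line.
\item The same coordinates give the size of each improvement and the bound on the Chebyshev radius that motivates RCC2, without a minimax theorem (Proposition \ref{PR1}).
\item The error formulas and bounds (Theorem \ref{TH2}) are proved in full, with a classical choice of basis in place of Von Neumann's trace inequality.
\end{itemize}

Section \ref{sm} describes the model and section \ref{ps} defines the attacks. Section \ref{prel} rewrites the definition of RCC2 and reviews the earlier proofs. The theorems are proved in section \ref{wbs}, and section \ref{conc} contains closing comments.

\textbf{Notation.} Bold letters stand for vectors and matrices, with $\bX,\mathbf{Y}$ reserved for random vectors. The Euclidean norm is $\|\cdot\|$, the all-one vector is $\mathbf{1}$, and $\bh\triangleq\frac12\mathbf{1}$ is the center of $[0,1]^d$. A matrix $\bA$ has pseudoinverse $\bA^+$ and null space $\Null(\bA)$, whose dimension is $\nul(\bA)$. Empty sums are zero.

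\section{System model}\label{sm}
The active and passive parties hold the feature vectors $\mathbf{Y}$ and $\bX\in[0,1]^d$, respectively. With $k$ classes, the confidence scores $(c_1,\ldots,c_k)$ are the softmax of $\bW_{act}\mathbf{Y}+\bW_{pas}\bX+\boldsymbol{\beta}$. In the \textit{white-box} setting, the active party knows $\bW_{act}$, $\bW_{pas}$ and $\boldsymbol{\beta}$. Since $\ln(c_{i+1}/c_i)$ is the difference of two consecutive inputs of the softmax, it can compute
\begin{equation*}
\bb\triangleq\bA\bX,
\end{equation*}
where the rows of $\bA$ are the differences of consecutive rows of $\bW_{pas}$. From here on, $\bA$ is an arbitrary fixed real matrix with $d$ columns, and $\bX$ has an arbitrary distribution on $[0,1]^d$.

\section{Problem statement}\label{ps}
The solutions and the feasible solutions of the observed system form the sets
\begin{equation*}
\cS\triangleq\{\bx\in\mathds{R}^d\,|\,\bA\bx=\bb\}=\bX+\Null(\bA),\qquad \cSF\triangleq\cS\cap[0,1]^d.
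\end{equation*}
Thus, $\cS$ is an affine space of dimension $n\triangleq\nul(\bA)$, and $\cSF$ is a compact convex set that contains $\bX$. Let the columns $\bw_1,\ldots,\bw_n$ of $\bW$ be any orthonormal basis of $\Null(\bA)$. As in \cite{RVG}, the attacks are
\begin{equation*}
\Xl\triangleq\bA^+\bb,\qquad \Xh\triangleq\bh,\qquad \Xs\triangleq\argmin_{\bx\in\cS}\|\bx-\bh\|,\qquad \Xr\triangleq\bA^+\bb+\bW\bu^*,
\end{equation*}
where $\bu^*$ is the unique solution of the strictly concave program
\begin{equation}\label{prog}
\max_{\bu\in\mathds{R}^n}\ \mathbf{1}^T\bW\bu-\|\bu\|^2\quad\textnormal{s.t.}\quad \bA^+\bb+\bW\bu\in[0,1]^d.
\end{equation}
They are compared through $\MSE(\hat{\bX})\triangleq\frac1d\mathds{E}[\|\bX-\hat{\bX}\|^2]$. When $n=0$, we have $\Xl=\Xs=\Xr=\bX$, and all the statements below are immediate. Hence, $n\geq1$ is assumed in the proofs.

\section{Preliminaries}\label{prel}
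The pseudoinverse enters only through the definitions, and all that is needed about it is that $\bI-\bA^+\bA=\bW\bW^T$, the orthogonal projector onto $\Null(\bA)$. This gives
\begin{equation}\label{ls}
\bA^+\bb=\bX-\bW\bW^T\bX.
\end{equation}
Therefore, the points $\bA^+\bb+\bW\bu$ allowed in (\ref{prog}) are exactly those of $\cSF$. Also, $\bW^T\bA^+\bb=\mathbf{0}$, so that
\begin{equation}\label{square}
\|\bA^+\bb+\bW\bu-\bh\|^2=\|\bA^+\bb-\bh\|^2-\left(\mathbf{1}^T\bW\bu-\|\bu\|^2\right).
\end{equation}
In other words, \textit{$\Xr$ is the point of $\cSF$ nearest to $\bh$}. This description is noted in \cite[Remark 2]{RVG}, after the ordering has been proved there.

The rest of this section serves only for comparison. Let $\Pi_{\mathcal{C}}(\bz)$ be the point of a nonempty closed convex set $\mathcal{C}$ nearest to $\bz$. The usual tool for handling it is the first-order optimality condition
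\begin{equation}\label{vi}
(\bz-\Pi_{\mathcal{C}}(\bz))^T(\bx-\Pi_{\mathcal{C}}(\bz))\leq0,\quad\forall\bx\in\mathcal{C}.
\end{equation}
In \cite{RVG}, a closed form of $\Xs$ is derived from a singular value decomposition and matched with the stationary point of (\ref{prog}). It is then shown that $\Xr=\Pi_{\cSF}(\Xs)$, and (\ref{vi}) yields the first inequality. The second comes from a separate orthogonality computation. In textbook terms \cite{Deutsch}, this argument condenses to the reduction principle $\Pi_{\cSF}=\Pi_{\cSF}\circ\Pi_{\cS}$ and two uses of the nonexpansiveness of projections, which is in turn derived from (\ref{vi}).

A second route is that of Chandrasekaran and Jordan \cite[Proposition 4]{CJ}. Adapted to the present problem, it uses (\ref{vi}) to bound the squared error of $\Xr$ by an inner product, replaces one factor by its component in $\Null(\bA)$, and ends with the Cauchy--Schwarz inequality. Its outcome is a case of the comparison lemma of Oymak, Recht and Soltanolkotabi \cite{ORS} (see also \cite[Lemma 7.12]{Solt}): if a closed convex set contains the origin and lies in a closed cone, the projection of a vector onto the set is no longer than its projection onto the cone. Given (\ref{square}), that lemma contains the ordering, so quoting it would only move the proof elsewhere. None of these results is used below.

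\section{White-box setting}\label{wbs}
The idea is to put the origin at the true feature vector, and to aim the first axis at the only estimate that has no closed form.

\begin{theorem}[{\cite[Theorem 1]{RVG}}]\label{TH1}
Every realization of $\bX$ satisfies
\begin{equation}\label{point}
\|\bX-\Xr\|^2\leq\|\bX-\Xs\|^2\leq\|\bX-\Xh\|^2.
\end{equation}
In particular, $\MSE(\Xr)\leq\MSE(\Xs)\leq\MSE(\Xh)$.
\end{theorem}
\begin{proof}
Take orthonormal coordinates with origin $\bX$, such that the first $n$ axes span $\cS$ and the first axis passes through $\Xr$. Let $(a_1,\ldots,a_d)$ be the coordinates of $\bh$, with the first axis oriented so that $a_1\geq0$. The point of $\cS$ nearest to $\bh$ keeps the first $n$ of these coordinates. Hence, for some $t\in\mathds{R}$,
\begin{equation}\label{frame}
\Xr=(t,0,\ldots,0),\qquad\Xs=(a_1,\ldots,a_n,0,\ldots,0),\qquad\Xh=(a_1,\ldots,a_d).
\end{equation}
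The segment from the origin to $\Xr$ lies in $\cSF$, so by (\ref{square}) none of its points is nearer to $\bh$ than $\Xr$ is. If $t<0$, the origin would be nearer, and if $t>a_1$, the point $(a_1,0,\ldots,0)$ would be. Therefore, $0\leq t\leq a_1$, and
\begin{equation*}
t^2\ \leq\ a_1^2+\cdots+a_n^2\ \leq\ a_1^2+\cdots+a_d^2,
\end{equation*}
which is (\ref{point}).
\end{proof}

\begin{remark}
The frame is obtained by extending a unit vector to an orthonormal basis of $\Null(\bA)$, and then of $\mathds{R}^d$. Its dependence on $\bX$ is harmless, as it does not appear in (\ref{point}). Testing a nearest point along a segment is a classical idea, which also underlies (\ref{vi}). The saving comes from making that segment an axis of a frame shared by all three estimates. There is then no optimality condition to derive, no second projection problem to identify, no inner product to estimate, and no separate argument for the second inequality.
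\end{remark}

\begin{remark}
Once the estimates are viewed as nearest points, the proof applies with any point in place of $\bh$ and any closed convex feature domain in place of $[0,1]^d$. The flatness of $\cS$ does matter, since nested convex sets need not give ordered errors; see \cite{AlG} for a study of this effect. For instance, the points nearest to $(1,-1)$ in the square $[0,1]^2$ and in its diagonal $\{(s,s)\,|\,s\in[0,1]\}$ are $(1,0)$ and $(0,0)$, respectively. If the true vector is $(1,1)$, the smaller set gives the larger error.
\end{remark}

The longer derivations in \cite{RVG} carry some information beyond the ordering. The next proposition shows that this is also visible in (\ref{frame}).

\begin{proposition}\label{PR1}
Every realization of $\bX$ satisfies
\begin{align}
\|\bX-\Xh\|^2-\|\bX-\Xs\|^2&=\|\Xh-\Xs\|^2,\label{g1}\\
\|\bX-\Xs\|^2-\|\bX-\Xr\|^2&\geq\|\Xs-\Xr\|^2,\label{g2}\\
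\|\bX-\Xr\|^2&\leq\mathbf{1}^T\Xr-\|\Xr\|^2.\label{g3}
\end{align}
\end{proposition}
\begin{proof}
By (\ref{frame}), both sides of (\ref{g1}) equal $a_{n+1}^2+\cdots+a_d^2$. Since $0\leq t\leq a_1$, we have
\begin{equation}\label{scalar}
t^2+(a_1-t)^2\leq a_1^2.
\end{equation}
Adding $a_2^2+\cdots+a_n^2$ to both sides of (\ref{scalar}) gives (\ref{g2}). Adding $a_2^2+\cdots+a_d^2$ instead gives
\begin{equation*}
\|\bX-\Xr\|^2+\|\Xr-\bh\|^2\leq\|\bX-\bh\|^2\leq\frac d4,
\end{equation*}
where the last step is due to $\bX\in[0,1]^d$. This is (\ref{g3}), because $\frac d4-\|\bx-\bh\|^2=\mathbf{1}^T\bx-\|\bx\|^2$ in the original coordinates.
\end{proof}

By (\ref{g1}) and (\ref{g2}), each MSE inequality in Theorem \ref{TH1} is strict unless the two estimates coincide almost surely. Moreover, all the points of $\cSF$ produce the same observation, and hence the same $\Xr$. The right hand side of (\ref{g3}) is therefore the squared radius of a ball around $\Xr$ that contains $\cSF$. This is the bound on the Chebyshev radius that is reached in the proof of \cite[Proposition 3]{RVG} by exchanging a minimum and a maximum.

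It remains to evaluate the errors. For $\bz\in\mathds{R}^d$, write $\bK_{\bz}\triangleq\mathds{E}[(\bX-\bz)(\bX-\bz)^T]$, and let $\hat{\bX}_{\bz}\triangleq\bX+\bW\bW^T(\bz-\bX)$ be the point of $\cS$ nearest to $\bz$. We have $\hat{\bX}_{\bh}=\Xs$ and, from (\ref{ls}), $\hat{\bX}_{\mathbf{0}}=\Xl$. Hence, \cite[Theorem 2]{RVG} consists of the cases $\bz=\mathbf{0}$ and $\bz=\bh$ of the following.

\begin{theorem}\label{TH2}
Fix $\bz\in\mathds{R}^d$, let $s_1\geq\cdots\geq s_d$ be the eigenvalues of $\bK_{\bz}$, and let $\boldsymbol{\mu}\triangleq\mathds{E}[\bX]$. Then
\begin{gather}
\frac1d\sum_{i=\rank(\bA)+1}^{d}s_i\leq\MSE(\hat{\bX}_{\bz})=\frac{\Tr\left((\bI-\bA^+\bA)\bK_{\bz}\right)}{d}\leq\frac1d\sum_{i=1}^{\nul(\bA)}s_i,\label{b1}\\
\MSE(\hat{\bX}_{\bz})\geq\frac{\Tr\left((\bI-\bA^+\bA)\bK_{\boldsymbol{\mu}}\right)}{d}.\label{b2}
\end{gather}
\end{theorem}
\begin{proof}
For every fixed orthonormal basis $\bw_1,\ldots,\bw_n$ of $\Null(\bA)$, we have
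\begin{equation}\label{sum}
d\cdot\MSE(\hat{\bX}_{\bz})=\sum_{i=1}^n\mathds{E}\left[(\bw_i^T(\bX-\bz))^2\right]=\sum_{i=1}^n\bw_i^T\bK_{\bz}\bw_i=\Tr(\bW\bW^T\bK_{\bz}),
\end{equation}
which is the equality in (\ref{b1}). Each second moment in (\ref{sum}) is at least the corresponding variance $\bw_i^T\bK_{\boldsymbol{\mu}}\bw_i$, which gives (\ref{b2}).

For the bounds in (\ref{b1}), the basis is chosen as follows. Let $\bv_1,\ldots,\bv_d$ be orthonormal eigenvectors of $\bK_{\bz}$ for $s_1,\ldots,s_d$. For $i=n,n-1,\ldots,1$ in turn, pick a unit vector $\bw_i\in\Null(\bA)$ orthogonal to $\bv_1,\ldots,\bv_{i-1},\bw_{i+1},\ldots,\bw_n$. This is possible, since only $n-1$ homogeneous linear conditions are imposed in a space of dimension $n$. Then $\bw_i^T\bK_{\bz}\bw_i$ is a weighted average of $s_i,\ldots,s_d$, and hence at most $s_i$. Summing over $i$ gives the upper bound. With the eigenvectors listed in the reverse order, the same construction yields a basis with $\bw_i^T\bK_{\bz}\bw_i\geq s_{d+1-i}$, and the lower bound follows from $d-n=\rank(\bA)$.
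\end{proof}

\begin{remark}
The two bounds in (\ref{b1}), which are deduced in \cite{RVG} from Von Neumann's trace inequality, are Ky Fan's extremum principle \cite{Fan}. The use of a basis adapted to the eigenvectors is a standard device for such sums, in the tradition of Wielandt \cite{Wielandt} and of Hersch and Zwahlen, and no novelty is claimed for it.
\end{remark}

\section{Conclusions}\label{conc}
The white-box guarantees in Theorems 1 and 2 of \cite{RVG} have been proved from the definitions of the attacks, for a coefficient matrix of any rank and for any distribution of the features. In a frame centered at the true features, Half errs in all $d$ coordinates of $\bh$, Half$^*$ in the first $n$ of them, and RCC2 in at most the first one, which accounts for their ordering. The black-box attack and the privacy-preserving schemes of \cite{RVG} are separate results and have not been revisited.

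\end{document}
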